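# Continuation Methods and Separators for Sparse $P_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous mapping $f$ on the unit cube of $R^n$ defines the complementarity problem of finding a point $x$ such that

$$x_i>0\ \Rightarrow\ f_i(x)\le 0\quad\text{and}\quad x_i<1\ \Rightarrow\ f_i(x)\ge 0\qquad(i=1,\dots,n).$$

When $f$ is a $P_0$-function, the known complexity bounds for continuation methods involve condition numbers that can be exponential in $n$. We prove that a regularized Newton matrix of a $P_0$-matrix with bounded entries can be so badly conditioned only if the matrix is nearly block triangular up to a term of low rank. For a sparse matrix this yields a small separator, which can be computed from the Newton matrix.

We apply this to $P_0$-functions whose components are sums of Lipschitz functions of one variable, with boundedly many terms for each component and each variable. Sparse linear problems are a special case. Suppose that the size of the data and the inverse of the tolerance are polynomial in $n$. Then a deterministic continuation method meets all but $\delta n$ of the conditions to the tolerance in $2^{O(\delta^{-1}\log^3 n)}$ arithmetic operations. If, moreover, every nonconstant coupling term varies by at least an inverse polynomial, then $2^{O(\sqrt n\log^2 n)}$ operations suffice for all $n$ conditions, and $n^{O(\log n)}$ suffice when the coupling graph is an expander. No condition number enters these bounds. They do not cover exact solutions or dense problems.

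## 1. Introduction

Let $n\ge2$, let $f:[0,1]^n\to R^n$ be continuous, and let $0<\epsilon\le1$. We say that $x\in[0,1]^n$ is *$\epsilon$-complementary at $i$* if

$$x_i>0\ \Rightarrow\ f_i(x)\le\epsilon\quad\text{and}\quad x_i<1\ \Rightarrow\ f_i(x)\ge-\epsilon .$$

It is an *$\epsilon$-solution* if this holds at every $i$. The upper bounds fix the scale to which the tolerance refers. If none of them is attained, an $\epsilon$-solution also solves the usual problem on the nonnegative orthant to within $\epsilon$. The mapping $f$ is a *$P_0$-function* if for any $x\ne x'$ some index $i$ satisfies $x_i\ne x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$. A *$P_0$-matrix* is a matrix whose principal minors are all nonnegative.

Kojima, Megiddo and Noma [10] extended interior continuation methods from monotone mappings to $P_0$-functions. Their Newton equation reduces to one with the coefficient matrix $Df(x)+E$, where $E$ is a positive diagonal matrix. The $P_0$-property makes this matrix nonsingular. Under feasibility and boundedness assumptions they obtained a trajectory leading to solutions and a globally convergent method, but no bound on the number of iterations.

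Later bounds for linear problems depend on the *handicap* of the matrix $M$. This is the least $\kappa\ge0$ such that, for every $x$, the negative terms of $\sum_i x_i(Mx)_i$ total at most $1+4\kappa$ times the positive terms in absolute value. Kojima, Megiddo, Noma and Yoshise [11] gave a bound linear in $\kappa$. E.-Nagy and Végh [5] replaced $\kappa$ by its infimum over diagonal scalings, and Ma, Végh and Vladu [13] reduced the dependence to $\sqrt\kappa$. The handicap can be exponential in $n$ (de Klerk and E.-Nagy [3]). Remark 1.3 shows that it can remain so after both scaling and regularization, even with two entries in each row. Polynomial methods are known for special patterns such as tridiagonal matrices (Gärtner and Sprecher [9]), while the general problem with a $P$-matrix (Megiddo [14]) is open.

This paper asks how much the $P_0$-property gives by itself, with no condition number. We answer the question for the following class.

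**Condition 1.1.**

(i) $f$ is a $P_0$-function on $[0,1]^n$.

(ii) $f_i(x)=\sum_j f_{ij}(x_j)$, where each $f_{ij}$ is $L$-Lipschitz, $|f_i(0)|\le L$ and $L\ge1$.

(iii) For each $i$ at most $\Delta$ of the functions $f_{ij}$ are nonconstant, and likewise for each $j$. Here $\Delta\ge1$.

Some of the results need a second condition.

**Condition 1.2.** There is an $\omega\in(0,1]$ such that $\max f_{ij}-\min f_{ij}\ge\omega$ for every nonconstant $f_{ij}$ with $i\ne j$.

If $M$ is an integer $P_0$-matrix with at most $\Delta$ nonzero entries in each row and column, then $f(x)=Mx+q$ satisfies both conditions with $\omega=1$.

**Remark 1.3.** Let $n$ be odd and $(Mx)_i=x_i+2x_{i-1}$, with indices modulo $n$. The determinant of $M$ is $1+2^n$ and its other principal minors are $1$. Let $0\le\epsilon\le1/2$ and $r=2/(1+\epsilon)$. Take $x_i=(-r)^{i-1}$ for $i<n$, $x_n=r^{n-1}/2$, and $y=(M+\epsilon I)x$. Then $x_iy_i=0$ for $1<i<n$, and $-x_ny_n\ge (r^{n-1}/8)\,x_1y_1>0$. Given any positive row weights, we may rotate the indices so that row $n$ has at least the weight of row $1$. Hence $1+4\kappa\ge(4/3)^{n-1}/8$ for every scaling of $M+\epsilon I$.

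Put

$$B=\frac{nL}{\epsilon\omega},$$

with $\omega=1$ when Condition 1.2 is not assumed. We count arithmetic operations and comparisons on real numbers, and we assume that $L$, $\Delta$ and $\omega$ are given. The methods are deterministic and evaluate $f$ at $B^{O(1)}$ points. We prove the following.

(a) Under Condition 1.1, for any $0<k\le n$, a point that is $\epsilon$-complementary at all but $k$ indices can be found in $B^{O((\Delta n/k)\log^2n)}$ operations (Theorem 5.2).

(b) Under Conditions 1.1 and 1.2, an $\epsilon$-solution can be found in $B^{O(1)}\,2^{O(\sqrt{\Delta n\log B}\,\log^{3/2}(n\log B))}$ operations (Theorem 6.2).

(c) If, in addition, the coupling graph has directed vertex expansion $\gamma$, then $B^{O(\Delta\gamma^{-1}\log n)}$ operations suffice (Theorem 6.3).

For fixed $\Delta$ and polynomial $B$, (a) is a quasi-polynomial approximation scheme and (b) is subexponential. We know of no published bound of either kind for this class, even when $f$ is linear.

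Without the $P_0$-property, the class contains two-action polymatrix games of bounded degree. For these, finding an $\epsilon$-solution is PPAD-hard for a constant $\epsilon$ (Deligkas, Fearnley, Hollender and Melissourgos [4]). Babichenko, Papadimitriou and Rubinstein [2] conjectured that such games need nearly exponential time even if a small constant fraction of the players may be ignored.

Here is an outline of the method. We regularize the problem and trace a Newton homotopy. As long as the Newton matrices are moderately conditioned, the trajectory is short. If one of them is badly conditioned, it determines a diagonal scaling with a very wide range. The $P_0$-property then forces the dependence of the equations of small scale on the variables of large scale to have low rank. In a sparse problem a few indices account for all of this dependence. We set them aside, split the remaining problem into two consecutive parts, and start again. At most $k$ indices are ever set aside. For (b) their conditions are restored by bisection.

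The scaling comes from Rump's theorem on the sign-real spectral radius [16]. Ma, Végh and Vladu [13] introduced this scaling into the analysis of interior point methods, and theirs is the closest earlier work. Learning from a failed run and restarting appears in [5], where the object learned is a scaling. The choice of a thin level and the counting in Section 4 follow the region-growing arguments of Leighton and Rao [12] and Seymour [17]. Nested bisection has been used for contractions [7] and for stochastic games with a small feedback set [1]. The new step is Lemma 4.3, which turns the scaling into a statement about the rank of a submatrix of the data.

Section 2 lists the notation, and Section 3 converts the problem into a system of equations. Section 4 proves the decomposition theorem for $P_0$-matrices. Section 5 describes the continuation method and proves (a). Section 6 proves (b) and (c).

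## 2. Symbols and Notation

$\|\cdot\|$ : the maximum norm of a vector, and the induced norm of a matrix.

$\log$ : the logarithm to base 2. Constants in $O(\cdot)$ are absolute.

$e_j$ : the $j$th coordinate vector.

$A=(a_{il})$ : an $n\times m$ matrix with columns $a_l$. Its column indices are called *units*.

$o(l)\in\{1,\dots,n\}$ : the *owner* of the unit $l$. Every index owns at least one unit.

$K(V)$ : the set of units whose owners lie in the index set $V$.

$A_V$ : the submatrix of $A$ with rows $V$ and columns $K(V)$.

$\Pi_V$ : the matrix defined by $(\Pi_Vu)_l=u_{o(l)}$ for $u\in R^V$ and $l\in K(V)$.

$J_V(d)=I+A_VD\Pi_V$, where $D=\operatorname{diag}d$ and $d\in R^{K(V)}$.

$\theta,\tau\in(0,1]$ and $\beta\ge1$ : parameters. We consider $d$ with entries in $[\theta,\beta]$.

$\Lambda=2\beta m$, $\ C=n/\theta$, $\ Q=8\beta^2m^3C/\tau$.

$T(\psi)=Q^{\lceil 2\psi^{-1}\log n\rceil+3}$ for $0<\psi\le1$.

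An index $j$ is *coupled to* $i$ if $a_{il}\ne0$ for some unit $l$ of $j$. It is *strongly coupled to* $i$ if $|a_{il}|\ge\tau$ for some such $l$.

$A$ is *$\Delta$-sparse* if each index is coupled to at most $\Delta$ indices, and at most $\Delta$ indices are coupled to it.

$A$ is *admissible* if $|a_{il}|\le1$ for all $i,l$ and if, for every $V$ and every choice of one unit $l_j$ of each $j\in V$,

$$\det(a_{i\,l_j})_{i,j\in V}\ge0. \tag{1}$$

A $P_0$-matrix with entries in $[-1,1]$ is admissible, with $m=n$ and $o(l)=l$.

## 3. Reduction to a System of Equations

Assume Condition 1.1. We use a smoothed and regularized normal map (see Robinson [15] and Facchinei and Kanzow [6]). Let $\nu=\lceil8B\rceil$ and $m=n\nu$. The units are the pairs $l=(j,t)$ with $1\le t\le\nu$, and $o(l)=j$. Define

$$a_l=\frac4\epsilon\Big(f\big(\tfrac t\nu e_j\big)-f\big(\tfrac{t-1}\nu e_j\big)\Big),\qquad b=-\frac4\epsilon f(0),$$

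$$R=2(\|b\|+m+1),\qquad\theta=\frac1{mR},\qquad\beta=2\nu,\qquad\tau=\frac\omega{4m}.$$

Then $R$ and $Q$ are $B^{O(1)}$, and $Q\ge B$.

Let $\chi(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ for $0\le s\le1$, and $1$ for $s\ge1$. Put

$$\phi_l(s)=\chi(\nu s-t+1)+\theta s,\qquad G(u)=u+\sum_l a_l\,\phi_l(u_{o(l)})-b .$$

The derivative $\phi_l'$ takes values in $[\theta,\beta]$ and is $6\nu^2$-Lipschitz. Hence the Jacobian matrix of $G_V$ with respect to $u_V$ is $J_V(d)$, with $d_l=\phi_l'(u_{o(l)})\in[\theta,\beta]$. The term $\theta s$ keeps every slope away from zero. This is what Section 4 needs.

**Lemma 3.1.** *The matrix $A$ is admissible and $\Delta$-sparse. Under Condition 1.2, if $i\ne j$ and $f_{ij}$ is nonconstant, then $j$ is strongly coupled to $i$.*

*Proof:* We have $|a_{il}|\le4L/(\epsilon\nu)\le1$, and $a_{il}=0$ if $f_{i\,o(l)}$ is constant. So only (1) and the last assertion remain.

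For almost every $x$, each $f_{ij}$ is differentiable at $x_j$, and so $f$ is differentiable at $x$. Given $v\ne0$, apply the $P_0$-property to $x$ and $x+sv$, and let $s\downarrow0$ along a sequence on which the index is constant. We obtain an $i$ with $v_i\ne0$ and $v_i(Df(x)v)_i\ge0$. This property characterizes $P_0$-matrices (Fiedler and Pták [8]).

Column $j$ of $Df(x)$ depends only on $x_j$, and $a_{(j,t)}$ is $4/\epsilon$ times its integral over $[(t-1)/\nu,t/\nu]$. By multilinearity, the determinant in (1) is a positive multiple of an integral of principal minors of $Df$. Hence it is nonnegative.

If $f_{ij}$ varies by at least $\omega$, it varies by at least $\omega-L/\nu\ge\omega/2$ on the grid. Some increment is then at least $\omega/(2\nu)$ in absolute value. The corresponding entry of $A$ has absolute value at least $\tau$. ∎

**Lemma 3.2.**

(i) *If for each $i$ either $|G_i(u)|\le1$ or $|u_i|\le R$, then $\|u\|\le R$.*

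(ii) *If $\|u\|\le R$, then $\|G(u)-u\|\le R/2$.*

(iii) *Let $\|u\|\le R$, and let $x$ be the projection of $u$ onto $[0,1]^n$. If $|G_i(u)|\le1$, then $x$ is $\epsilon$-complementary at $i$.*

*Proof:* Since $|\phi_l(s)|\le1+\theta|s|$, we have

$$\|G(u)-u\|\le\|b\|+m+\|u\|/R .$$

This gives (ii). If $|u_i|=\|u\|>R$ in (i), then $|G_i(u)|\le1$. Hence $\|u\|\le R/2+\|u\|/2$, a contradiction.

For (iii), fix $j$. The sum $(\epsilon/4)\sum_t a_{(j,t)}\chi(\nu u_j-t+1)$ differs from $f(x_je_j)-f(0)$ by at most $2L/\nu$ in norm, because at most one of its factors $\chi$ lies strictly between $0$ and $1$. Summing over $j$ gives an error of at most $2nL/\nu\le\epsilon/4$. The terms containing $\theta$ contribute at most $\theta mR=1$ to $G_i(u)$. Therefore

$$|G_i(u)-u_i-(4/\epsilon)f_i(x)|\le2,$$

and so $|u_i+(4/\epsilon)f_i(x)|\le3$. If $x_i>0$, then $u_i>0$ and $f_i(x)\le\epsilon$. If $x_i<1$, then $u_i<1$ and $f_i(x)\ge-\epsilon$. ∎

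## 4. Ill-Conditioned Jacobian Matrices and Separators

In this section $A$ is any admissible matrix, and $\theta,\beta,\tau$ are arbitrary parameters as in Section 2. The main assertion is Theorem 4.6. The lemmas leading to it also supply the splitting step of the algorithms.

**Lemma 4.1.** *If $d\ge0$, then $\det J_V(d)\ge1$. If the entries of $d$ lie in $[\theta,\beta]$, then $\|J_V(d)\|\le\Lambda$ and $\|J_V(d)^{-1}\|\le n\Lambda^{n-1}$.*

*Proof:* Expand the determinant by columns. It equals $1$ plus a nonnegative combination of the determinants (1). Also $\|J_V(d)\|\le1+\beta m\le\Lambda$, so every cofactor is at most $\Lambda^{n-1}$ in absolute value. ∎

In the next three lemmas we fix $V$ and a vector $d$ with entries in $[\theta,\beta]$. We write $J=J_V(d)$, $\Pi=\Pi_V$ and $Y=J^{-1}A_V$. The first of them is a weak form of Rump's theorem [16], in the shape used in [13]. We include a short proof.

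**Lemma 4.2.** *In $m^{O(1)}$ operations one can compute numbers $p_i>0$ $(i\in V)$ such that*

$$|Y_{il}|\le C\,p_i/p_{o(l)}\quad\text{for all } i\in V,\ l\in K(V). \tag{2}$$

*Proof:* Give the arc $j\to i$ the weight $\max\{|Y_{il}|:o(l)=j\}/C$, allowing loops. Suppose first that no cycle has product of weights greater than $1$. Let $p_i$ be the largest product along a walk ending at $i$, the empty walk having product $1$. These numbers satisfy (2), and the Bellman–Ford algorithm computes them.

Suppose instead that a simple cycle $j_1\to\dots\to j_r\to j_1$ has product greater than $1$. Let $l_s$ be a unit of $j_s$ that attains the weight of the arc leaving $j_s$. Let $H$ be the $r\times r$ matrix with entries $H_{st}=Y_{j_sl_t}$. For $\|\eta\|\le\theta$, adding $\eta_s$ to $d_{l_s}$ gives a vector $d'\ge0$. By Lemma 4.1,

$$\det(I+\operatorname{diag}(\eta)H)=\det J_V(d')/\det J>0. \tag{3}$$

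A diagonal similarity of $H$ preserves (3). So we may assume that all entries of $H$ on the cycle have the same absolute value $\zeta>C$. Each row of $H$ contains one of them.

Choose $x$ uniformly in $[-1,1]^r$. For each $s$, the probability that $|(Hx)_s|<C/n$ is at most $C/(n\zeta)<1/n$. Hence some $x$ has $|(Hx)_s|\ge C/n=1/\theta$ for every $s$. Put $\eta_s=-x_s/(Hx)_s$. Then $\|\eta\|\le\theta$, $x\ne0$ and $(I+\operatorname{diag}(\eta)H)x=0$. This contradicts (3). ∎

Inequality (2) concerns the inverse of $J$. It does not make the individual entries of $A$ small, since they may cancel one another. The next lemma shows that such cancellation has small rank.

**Lemma 4.3.** *Let $V=U\cup Z\cup W$ be a partition with $p_j\ge Qp_i$ for all $i\in U$ and $j\in W$. Then there is a subspace $X$ of $R^{K(W)}$ of codimension at most $|Z|$ such that*

$$\|A_{U,K(W)}\,w\|\le(\tau/2)\|w\|\quad\text{for every } w\in X. \tag{4}$$

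*Proof:* Consider the vectors $v\in R^{K(V)}$ that are supported on $K(W)$ and for which $z=Yv$ vanishes on $Z$. They form a space of dimension at least $|K(W)|-|Z|$. For such a $v$ put

$$w=v-D\Pi z .$$

Since $A_Vv=Jz$ and $A_VD\Pi=J-I$, we have $A_Vw=z$. Thus $v=w+D\Pi A_Vw$, and $\|v\|\le\Lambda\|w\|$. By (2), for $i\in U$,

$$|z_i|\le\frac{mC}{Q}\|v\|\le\frac{\tau}{2\Lambda}\|w\| .$$

It follows that $w$ vanishes on $K(Z)$ and that its entries on $K(U)$ are at most $\tau\|w\|/(4m)$ in absolute value. Hence the restriction $w'$ of $w$ to $K(W)$ satisfies $\|w'\|=\|w\|$. The rows $U$ of the equation $A_Vw=z$ give

$$\|A_{U,K(W)}w'\|\le\frac\tau{2\Lambda}\|w\|+\frac\tau4\|w\|\le\frac\tau2\|w'\| .$$

The linear map $v\mapsto w'$ is one-to-one, because $\|v\|\le\Lambda\|w'\|$. Let $X$ be its image. ∎

**Lemma 4.4.** *Let $0<\psi\le1$ and suppose that $\|J^{-1}\|>T(\psi)$.*

(i) *In $m^{O(1)}$ operations one can compute a partition $V=U\cup Z\cup W$ that satisfies the hypothesis of Lemma 4.3, has $U$ and $W$ nonempty, and has*

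$$|Z|\le\psi\min\{|U|,|W|\}.$$

(ii) *If $A$ is $\Delta$-sparse, one can also compute a set $S'$ with $Z\subset S'\subset V$ and $|S'|\le4\Delta|Z|$ such that no index of $W\setminus S'$ is strongly coupled to an index of $U\setminus S'$.*

*Proof:* (i) Scale the numbers $p_i$ so that the least is $1$. Say that $i$ has level $r$ if $Q^r\le p_i<Q^{r+1}$, and let $h$ be the highest level. The construction of $p$ and Lemma 4.1 give $h\le n^2$. From $J^{-1}=I-YD\Pi$ and (2) we get

$$\|J^{-1}\|\le1+\beta mCQ^{h+1}\le Q^{h+2}.$$

Therefore $h-1>2\psi^{-1}\log n$.

For $1\le r\le h-1$, let $U_r$, $Z_r$ and $W_r$ be the sets of indices whose levels are below $r$, equal to $r$ and above $r$. The sets $U_r$ and $W_r$ are nonempty. If $|Z_r|>\psi|U_r|$, then $|U_r\cup Z_r|>(1+\psi)|U_r|$. This happens for at most $\log n/\log(1+\psi)\le\psi^{-1}\log n$ values of $r$. The same bound applies to the inequality $|Z_r|>\psi|W_r|$. So for some $r$ neither inequality holds, and we take that partition.

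(ii) Choose a maximal family of disjoint pairs $(j,i)\in W\times U$ in which $j$ is strongly coupled to $i$. Let $\mu$ be the number of pairs. Let $S'$ consist of $Z$ and the members of these pairs. By maximality, $S'$ meets every strong coupling from $W$ to $U$.

Say that two chosen pairs $(j,i)$ and $(j',i')$ conflict if $j$ is coupled to $i'$ or $j'$ is coupled to $i$. Each pair conflicts with at most $2\Delta-2$ others. So there is a subfamily of at least $\mu/(2\Delta-1)$ pairs without conflicts. For each pair $(j,i)$ in it, select a unit $l$ of $j$ with $|a_{il}|\ge\tau$.

The selected rows and units form a diagonal submatrix of $A$. Hence every $w$ supported on the selected units satisfies $\|A_{U,K(W)}w\|\ge\tau\|w\|$. By (4), no nonzero such $w$ lies in $X$, so at most $|Z|$ units were selected. Thus $\mu\le(2\Delta-1)|Z|$, and $|S'|\le|Z|+2\mu\le4\Delta|Z|$. ∎

A *decomposition* is a partition of $\{1,\dots,n\}$ into a set $S$ and an ordered list of *blocks*, such that no index is strongly coupled to an index of an earlier block. The trivial decomposition has $S=\emptyset$ and one block.

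Suppose that $A$ is $\Delta$-sparse and that Lemma 4.4 applies to a block $V$. To *split* $V$ is to add $S'$ to $S$ and to replace $V$ by $U\setminus S'$ followed by $W\setminus S'$, omitting empty blocks. The result is again a decomposition.

**Lemma 4.5.** *Starting from the trivial decomposition, fewer than $n$ splits can be made, and always $|S|\le4\Delta\psi\,n\log n$.*

*Proof:* The sum of $|V|-1$ over the blocks decreases at each split. This gives the first assertion.

At each split, charge $4\Delta\psi$ to every index in the smaller of $U$ and $W$. This pays for $S'$. A charged index then lies in $S$ or in a block of at most half the former size. So no index is charged more than $\log n$ times. ∎

We can now state the decomposition theorem. Its first part needs no sparsity.

**Theorem 4.6.** *There is an absolute constant $c$ with the following property. Let $M$ be an $n\times n$ $P_0$-matrix with entries in $[-1,1]$, let $0<\epsilon\le1$, and let $0<k\le n$. Call an index set $V$ good with exponent $\alpha$ if*

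$$\|(M_{VV}+E)^{-1}\|\le(n/\epsilon)^{c\,\alpha\log^2n}$$

*for every diagonal matrix $E$ with diagonal entries in $[\epsilon,1/\epsilon]$.*

(i) *The indices can be partitioned into ordered blocks, each good with exponent $n/k$, so that the part of $M$ above the block diagonal differs by less than $\epsilon$ in every entry from a matrix of rank at most $k$.*

(ii) *Suppose that $M$ has at most $\Delta$ nonzero entries in each row and column. After deleting at most $k$ indices, the others can be partitioned into ordered blocks, each good with exponent $\Delta n/k$, so that every entry above the block diagonal has absolute value less than $\epsilon$.*

*Proof:* Take $A=M$, $\theta=\tau=\epsilon$ and $\beta=1/\epsilon$. Then $Q=8(n/\epsilon)^4$. With $D=E^{-1}$ we have $(M_{VV}+E)^{-1}=DJ_V(d)^{-1}$.

For (ii), let $\psi=k/(4\Delta n\log n)$. Keep splitting as long as some block $V$ and some $d$ have $\|J_V(d)^{-1}\|>T(\psi)$. Lemma 4.5 gives the assertion.

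For (i), let $\psi=k/(2n\log n)$ and proceed in the same way, but delete nothing. Instead, join $Z$ to the larger of $U$ and $W$, keeping $U$ before $W$. Let $O$ be the orthogonal projection onto $X$. Then $M_{UW}(I-O)$ has rank at most $|Z|$. By (4), the entries of $M_{UW}O$ are at most $\epsilon/2$ in absolute value. The rows or columns indexed by $Z$ add at most $|Z|$ to the rank.

So each split creates a submatrix above the block diagonal that is entrywise within $\epsilon/2$ of a matrix of rank at most $2|Z|$. These submatrices occupy disjoint positions. The charging argument of Lemma 4.5 bounds the sum of the ranks by $2\psi n\log n=k$. ∎

**Remark 4.7.** For fixed $\Delta\ge2$, the exponent in (ii) is optimal up to logarithmic factors. Let $\epsilon=1/4$, and let $M$ be the direct sum of $k+1$ copies of one half of the matrix in Remark 1.3, each of odd order $\mu$. Some copy avoids the deleted indices, and it must lie in a single block. On this copy take $E_{ii}=1/4$ for $i\le(\mu+1)/2$ and $E_{ii}=4$ otherwise. Put $x_1=1$ and $x_i=-x_{i-1}/(1/2+E_{ii})$. Then $\|(M+E)x\|\le2$, whereas $\|x\|=(4/3)^{(\mu-1)/2}$.

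## 5. A Numerical Method for Tracing the Trajectories

We return to the mapping $G$ of Section 3. Fix $\psi$, and put

$$T=T(\psi),\qquad\lambda=3m\nu^2,\qquad\rho=\frac1{4\lambda T^2}.$$

The following procedure changes only the coordinates in a block $V$. It traces the solutions of $G_V(u)=tg$ as $t$ decreases from $1$ to $0$, where $g$ is the initial residual.

**TRACE$[V,\eta]$.**

*Step 0.* Set $u_V=0$, $g=G_V(u)$ and $t=1$.

*Step 1.* If $t=0$ and $\|G_V(u)\|\le\eta$, return $u$.

*Step 2.* Let $d_l=\phi_l'(u_{o(l)})$ for $l\in K(V)$. If $\|J_V(d)^{-1}\|>T$, report $V$ and $d$, and stop.

*Step 3.* Replace $t$ by $\max\{t-\rho/R,0\}$, and then replace $u_V$ by $u_V-J_V(d)^{-1}(G_V(u)-tg)$. Go to Step 1.

**Lemma 5.1.** *Suppose that initially $\|u\|\le R$, and let $0<\eta\le1$. Then TRACE$[V,\eta]$ ends within $T^{O(1)}(1+\log(1/\eta))$ operations. If it returns $u$, then $\|G_V(u)\|\le\eta$ and $\|u\|\le R$.*

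*Proof:* By Lemma 3.2(ii), $\|g\|\le R$. The remainder in the linear approximation of $G_V$ along a step $v$ is at most $\lambda\|v\|^2$.

Suppose that $\|G_V(u)-tg\|\le\rho$ at Step 1, as is true initially. After $t$ is decreased, this norm is at most $2\rho$. The Newton step therefore has norm at most $2T\rho$, and it leaves an error of at most $4\lambda T^2\rho^2=\rho$. So the inequality is maintained, and $t$ reaches $0$ in $\lceil R/\rho\rceil$ iterations.

From then on, a residual of norm $r\le\rho$ is replaced by one of norm at most $\lambda T^2r^2\le r/4$. Each iteration costs $m^{O(1)}$ operations, and $m,R,\lambda\le T^{O(1)}$. The last assertion is Lemma 3.2(i). ∎

**ALG1$[k]$.**

*Step 0.* Compute $A$ and $b$. Let $\psi=k/(4\Delta n\log n)$, and take the trivial decomposition.

*Step 1.* Set $u=0$.

*Step 2.* Apply TRACE$[V,1/2]$ to the blocks in their order. If a call reports $V$ and $d$, split $V$ and go to Step 1.

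*Step 3.* Output the projection $x$ of $u$ onto $[0,1]^n$.

**Theorem 5.2.** *Assume Condition 1.1, and let $0<k\le n$. Then ALG1$[k]$ stops within $B^{O((\Delta n/k)\log^2n)}$ operations. Its output is $\epsilon$-complementary at all but at most $k$ indices.*

*Proof:* By Lemma 4.5 there are at most $n$ passes, and $|S|\le k$. Each pass makes at most $n$ calls of TRACE. The total cost is therefore $T^{O(1)}$, which is the stated bound.

Consider the last pass and an index $i$ in a block $V$. When $V$ has been processed, $|G_i(u)|\le1/2$. Afterwards only the variables of later blocks change. Their units satisfy $|a_{il}|<\tau$, and each value $\phi_l(u_{o(l)})$ changes by at most $1+\theta R\le2$. So $G_i(u)$ changes by at most $2m\tau\le1/2$. Lemma 3.2(iii) now applies at every $i\notin S$. ∎

## 6. Meeting All the Conditions

In this section we assume Condition 1.2 as well as Condition 1.1. By Lemma 3.1, every coupling between distinct indices is then strong. Thus the equations of a block do not depend at all on the variables of later blocks.

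### 6.1 Bisection on the Separator

Fix a decomposition with $S=\{s_1,\dots,s_\sigma\}$. Let $I_r$ be the complement of $\{s_{r+1},\dots,s_\sigma\}$, and let $\Gamma=2n\Lambda^{n+1}$. We define procedures SOLVE$_r[\eta]$ for $0\le r\le\sigma$. Each starts from a point with $\|u\|\le R$ and changes only the coordinates in $I_r$. A report from TRACE stops all pending procedures.

**SOLVE$_0[\eta]$.** Apply TRACE$[V,\eta]$ to the blocks in their order.

**SOLVE$_r[\eta]$** for $r\ge1$. Put $s=s_r$ and $\eta'=\eta/\Gamma$. To *test* a number $\xi\in[-R,R]$ is to set $u_s=\xi$ and call SOLVE$_{r-1}[\eta']$.

*Step 0.* Let $u^-$ and $u^+$ be the results of testing $-R$ and $R$.

*Step 1.* If $u_s^+-u_s^-\le\eta'$, return $u^+$.

*Step 2.* Test $(u_s^++u_s^-)/2$. If the result $u$ has $G_s(u)\ge0$, replace $u^+$ by $u$. Otherwise replace $u^-$ by $u$. Go to Step 1.

**Lemma 6.1.** *Let $0<\eta\le1$. If SOLVE$_r[\eta]$ returns $u$, then $\|u\|\le R$ and $\|G_{I_r}(u)\|\le\eta$.*

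*Proof:* For $r=0$ this follows from Lemma 5.1, because later blocks do not affect earlier equations. Let $r\ge1$, and assume the assertion for $r-1$. By Lemma 3.2(ii), the inequalities

$$G_s(u^-)\le0\le G_s(u^+)$$

hold after Step 0. Step 2 preserves them.

At termination put $v=u^+-u^-$. This vector is supported on $I_r$, and $|v_s|\le\eta'$. The mean value theorem, applied to each $\phi_l$, gives

$$G_{I_r}(u^+)-G_{I_r}(u^-)=J_{I_r}(d)\,v_{I_r}$$

for some $d$ with entries in $[\theta,\beta]$. On the rows $I_{r-1}$ the left side has norm at most $2\eta'$. Move the column of $s$ to the left side and apply Lemma 4.1 to $I_{r-1}$. We obtain

$$\|v\|\le n\Lambda^{n-1}(2+\Lambda)\eta'\le2n\Lambda^n\eta' .$$

Consequently

$$0\le G_s(u^+)\le G_s(u^+)-G_s(u^-)\le\Lambda\|v\|\le\Gamma\eta'=\eta .$$

The other rows of $I_r$ have residual at most $\eta'$ by induction. ∎

**ALG2$[k]$.** Run ALG1$[k]$ with Step 2 replaced by the following.

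*Step 2.* Call SOLVE$_\sigma[1]$ for the current decomposition. If TRACE reports $V$ and $d$, split $V$ and go to Step 1.

**Theorem 6.2.** *Under Conditions 1.1 and 1.2, an $\epsilon$-solution can be computed deterministically in*

$$B^{O(1)}\;2^{O\left(\sqrt{\Delta n\log B}\ \log^{3/2}(n\log B)\right)}$$

*operations.*

*Proof:* By Lemmas 6.1 and 3.2(iii), the output of ALG2$[k]$ is an $\epsilon$-solution. There are at most $n$ passes, and $\sigma\le k$ in each.

Every tolerance that occurs is at least $\Gamma^{-n}$, and $\log\Gamma=O(n\log B)$. So each procedure SOLVE$_r$ makes $O(n^2\log B)$ tests. Put $N=\log(n\log B)$, and note that $N\ge\log n$. By Lemma 5.1, the logarithm of the total cost is

$$O\Big(kN+\frac{\Delta n}{k}N^2\log B\Big).$$

Take $k=\sqrt{\Delta nN\log B}$. If $k\le n$, this gives the stated bound.

If $k>n$, put every index in $S$ from the start and call SOLVE$_n[1]$. There are no blocks, and the cost is $B^{O(1)}2^{O(nN)}$, which is within the same bound. ∎

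### 6.2 Problems on Expanders

Let $0<\gamma\le1$. We say that the coupling graph of $f$ has *expansion $\gamma$* if

$$|S|>\gamma\min\{|U|,|W|\}$$

for every partition $\{1,\dots,n\}=U\cup S\cup W$ in which $U$ and $W$ are nonempty and $f_{ij}$ is constant for all $i\in U$, $j\in W$. Such a graph has no small separators. By Section 4, the Newton matrices must then be moderately conditioned, and one trajectory is enough.

**Theorem 6.3.** *Assume Conditions 1.1 and 1.2, and suppose that the coupling graph has expansion $\gamma$. Let $\psi=\gamma/(8\Delta)$. Then TRACE$[\{1,\dots,n\},1]$ returns, within $B^{O(\Delta\gamma^{-1}\log n)}$ operations, a point whose projection onto $[0,1]^n$ is an $\epsilon$-solution.*

*Proof:* By Lemmas 5.1 and 3.2(iii), it suffices to show that TRACE makes no report. Suppose that it does, and take $U$, $W$ and $S'$ from Lemma 4.4. With $\mu=\min\{|U|,|W|\}\ge1$ we have $|S'|\le\gamma\mu/2$. So $U\setminus S'$ and $W\setminus S'$ each have at least $\mu/2$ elements. By Lemma 3.1, $f_{ij}$ is constant for $i\in U\setminus S'$ and $j\in W\setminus S'$. This contradicts the expansion. ∎

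## 7. Concluding Remarks

The convergence theory of [10] uses the $P_0$-property to show that a Newton matrix is nonsingular. We have used it to show that the matrix stays nonsingular when the slopes are varied independently in both directions. That is enough to convert a badly conditioned Newton matrix into a separator.

The results fall short of a complete answer in three respects.

(a) *Accuracy.* An exact solution of a linear problem may require $\log(1/\epsilon)$ of order $n$ or more. The bound of Theorem 6.2 is then exponential. We therefore obtain no subexponential algorithm for the exact $P$-matrix problem.

(b) *Density.* Theorem 4.6(i) holds for every $P_0$-matrix, but it gives a coupling of low rank, whereas bisection needs a small set of coordinates. We do not know how to solve problems with such a coupling.

(c) *Additivity.* For a general sparse $P_0$-function, Section 4 still applies to the Jacobian matrix at a single point, once it is scaled to have entries in $[-1,1]$. A coupling that vanishes at that point may, however, be strong elsewhere. Additivity let us represent all couplings at once by the matrix $A$.

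It also remains open whether Conditions 1.1 and 1.2 allow an $\epsilon$-solution to be found in time polynomial in $B$.

## References

[1] D. Auger, P. Coucheney and Y. Strozecki, "Finding optimal strategies of almost acyclic simple stochastic games," in: *Theory and Applications of Models of Computation*, Lecture Notes in Computer Science 8402, Springer, 2014, pp. 67–85.

[2] Y. Babichenko, C. Papadimitriou and A. Rubinstein, "Can almost everybody be almost happy?" in: *Proceedings of Innovations in Theoretical Computer Science*, 2016, pp. 1–9.

[3] E. de Klerk and M. E.-Nagy, "On the complexity of computing the handicap of a sufficient matrix," *Math. Programming* **129** (2011) 383–402.

[4] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," in: *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 2022, pp. 159–170.

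[5] M. E.-Nagy and L. A. Végh, "Handicap reduction for linear complementarity problems," arXiv:2605.10701, 2026.

[6] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM J. Control Optim.* **37** (1999) 1150–1161.

[7] J. Fearnley, S. Gordon, R. Mehta and R. Savani, "Unique end of potential line," *J. Comput. System Sci.* **114** (2020) 1–35.

[8] M. Fiedler and V. Pták, "Some generalizations of positive definiteness and monotonicity," *Numer. Math.* **9** (1966) 163–172.

[9] B. Gärtner and M. Sprecher, "A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem," arXiv:1112.0217, 2011.

[10] M. Kojima, N. Megiddo and T. Noma, "Homotopy continuation methods for nonlinear complementarity problems," *Math. of Operations Research* **16** (1991) 754–774.

[11] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

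[12] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM* **46** (1999) 787–832.

[13] H. Ma, L. A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815, 2026.

[14] N. Megiddo, "A note on the complexity of P-matrix LCP and computing an equilibrium," Research Report RJ 6439, IBM Almaden Research Center, 1988.

[15] S. M. Robinson, "Normal maps induced by linear transformations," *Math. of Operations Research* **17** (1992) 691–714.

[16] S. M. Rump, "Theorems of Perron–Frobenius type for matrices without sign restrictions," *Linear Algebra Appl.* **266** (1997) 1–42.

[17] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica* **15** (1995) 281–288.
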